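\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\oT}{\mathbf{T}}
\newcommand{\yr}{y_{\mathrm{ref}}}
\newcommand{\ya}{y_{\mathrm{a}}}
\newcommand{\yb}{y_{\mathrm{b}}}
\DeclareMathOperator*{\esssup}{ess\,sup}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}
\allowdisplaybreaks

\title{Funnel control with a single scalar filter state for nonlinear systems of higher relative degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

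\begin{document}
\maketitle

\begin{abstract}
This paper determines how many controller states are needed for funnel control without output derivatives. We consider unknown nonlinear systems with $n$ inputs and outputs, relative degree $r\ge2$, a constant invertible input gain, and a drift that satisfies a growth bound in the output derivatives. For a subclass of these systems, the input filter of Schaa and Berger uses $(r-1)n$ scalar states. We show that one scalar state suffices. The controller is smooth, depends on time only through the funnel function, and is the same for all $r$. If the tracking error starts inside the funnel, it stays uniformly inside, and the input and the controller state are bounded. For reference signals with $r$ bounded derivatives, the funnel may shrink to zero arbitrarily fast. The order is minimal, since every memoryless, locally Lipschitz feedback fails for one linear system of the class. The construction uses very large gains and is meant as an existence result.
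\end{abstract}

\section{Introduction}\label{sec:intro}

Funnel control keeps the tracking error of an uncertain system inside a time-varying region that the designer fixes in advance. The method goes back to~\cite{IRS02} and relies on structural properties of the system instead of a model. The survey~\cite{Survey} describes its theory, its applications and its relation to prescribed performance control~\cite{BechRovi08}.

For systems of relative degree $r\ge2$, the standard funnel controllers~\cite{BLR18,BIR21} are static, but they feed back the first $r-1$ derivatives of the error. When only the output is measured, the missing information has to be supplied by controller dynamics. The number of scalar controller states, called the \emph{order} of the controller, is then a basic measure of its complexity.

In the known designs the order grows with $r$ and with the number $n$ of outputs. The backstepping controller of~\cite{IRT07} has a filter of order $(r-1)n$, and the cascade of pre-compensators of~\cite{BergReis18,Lanza22} has order $r(r-1)n$. The observers in~\cite{ChowKhal19,Dimanidis20,TrakBech26} also grow with $r$, and their tuning depends on the system or on a bounded set of initial values. For Euler--Lagrange systems, where $r=2$, the design of~\cite{Gkesoulis26} has one state per output, while that of~\cite{PaulJagt26} stores the output over a delay interval. Both contain a parameter that must be small in terms of the system.

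The closest result to ours is due to Schaa and Berger~\cite{SchaBerg26}, who extend the case $r=2$ treated in~\cite{DSB25}. Their model-free controller has order $(r-1)n$. It requires a known relative degree, an input gain with positive definite symmetric part, a funnel whose width is bounded away from zero, and filter states whose initial values are compatible with the initial error.

In this paper we show that the same objective is achieved by a controller of order one, for all $r$ and $n$ (Theorem~\ref{thm:main}). Order zero is impossible for locally Lipschitz feedback, even if it is time-varying (Proposition~\ref{prop:static}). As in~\cite{SchaBerg26}, the controller is a differential equation with smooth right-hand side, and it has no clock, resets or delays. Our system class contains that of~\cite{SchaBerg26}. It admits every constant invertible input gain and, below a certain growth rate, nonlinear terms in the output derivatives. The controller does not depend on $r$, and its initial value is arbitrary. For references with $r$ bounded derivatives it also achieves asymptotic tracking with bounded input, which is obtained in~\cite{BIR21} by derivative feedback. We know of no earlier derivative-free funnel controller whose order is independent of $r$ and $n$.

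For $r\ge3$, a smooth time-invariant controller of order one cannot in general stabilize an equilibrium (Proposition~\ref{prop:equil}). Our main step is to stabilize a small periodic orbit instead. Along this orbit one output serves as a clock, and the controller state measures and removes the deviations from the orbit one coordinate at a time. This is combined with several known ideas. The extra freedom offered by periodic gains is familiar from~\cite{Kabamba87,AeyeWill92}, where an external clock is available. Searching through a dense set of controller parameters is the idea of M{\aa}rtensson~\cite{Martensson85}, and passing to a faster controller when the error reaches a threshold is that of Miller and Davison~\cite{MillDavi91}. Here a single real variable has to carry both the search and the filter.

Section~\ref{sec:problem} specifies the systems, funnels and reference signals. The controller is constructed and the main theorem is proved in Section~\ref{sec:design}. Section~\ref{sec:examples} contains two examples that give the lower bounds, and Section~\ref{sec:concl} concludes.

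\subsection{Notation}
We write $\N=\{1,2,\dots\}$ and $\R_{\ge0}=[0,\infty)$. The Euclidean norm and the induced matrix norm are both denoted by $\|\cdot\|$, and $\B$ is the open unit ball of $\R^n$. The symbols $\cC^k$, $L^\infty$, $L^\infty_{\rm loc}$ and $W^{k,\infty}$ have their usual meaning, and \emph{smooth} means $\cC^\infty$. For $z=(z_1,\dots,z_r)\in(\R^n)^r$ and $v\in\R^n$, the matrices $A,B$ of the integrator chain are given by
\[
Az=(z_2,\dots,z_r,0),\qquad Bv=(0,\dots,0,v).
\]
A dot denotes the derivative with respect to the time $t$, and a prime the derivative with respect to a rescaled time $\tau$.

\section{Problem formulation}\label{sec:problem}

\subsection{System class}
We study systems
\begin{equation}\label{eq:sys}
y^{(r)}(t)=f\big(\oT(y,\dots,y^{(r-1)})(t)\big)+\Gamma u(t),\qquad
y|_{[0,t_0]}=y^0\in\cC^{r-1}([0,t_0],\R^n),
\end{equation}
where $r\ge2$, $t_0\ge0$, $f\in\cC(\R^q,\R^n)$, and $\Gamma\in\R^{n\times n}$ is invertible. For $t_0=0$ the initial condition prescribes $y(0),\dots,y^{(r-1)}(0)$. The operator $\oT:\cC(\R_{\ge0},\R^n)^r\to L^\infty_{\rm loc}([t_0,\infty),\R^q)$ is subject to four conditions.
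\begin{enumerate}[(i)]
\item \emph{Causality:} If $t\ge t_0$ and $x=\tilde x$ on $[0,t]$, then $\oT(x)=\oT(\tilde x)$ almost everywhere on $[t_0,t]$.
\item \emph{Local Lipschitz property:} For each $t\ge t_0$ and $\bar x\in\cC([0,t],\R^n)^r$ there are $\Delta,\delta,c>0$ such that any continuous extensions $x,\tilde x$ of $\bar x$ whose distance from $\bar x(t)$ is less than $\delta$ on $J=[t,t+\Delta]$ satisfy
\[
\esssup_J\|\oT(x)-\oT(\tilde x)\|\le c\,\sup_J\|x-\tilde x\|.
\]
\item \emph{Boundedness:} For each $c_0>0$ there is $c_1>0$ such that $\|x\|_\infty\le c_0$ implies $\|\oT(x)\|_\infty\le c_1$.
\item \emph{Growth:} There is $\theta\in[0,1)$ with the following property. For each $c_0>0$ there is $c_1>0$ such that every $x=(x_1,\dots,x_r)$ with $\|x_1\|_\infty\le c_0$ satisfies, for almost all $t\ge t_0$,
\[
\|f(\oT(x)(t))\|\le c_1\Big(1+\sum_{j=1}^{r-1}\max_{[0,t]}\|x_{j+1}\|^{r/j}\Big)^{\theta}.
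\]
\end{enumerate}
None of $r$, $f$, $\oT$, $\Gamma$, $\theta$ is known to the controller.

\begin{remark}\label{rem:class}
The systems of~\cite{SchaBerg26} have the drift $\sum_{i=1}^{r-1}R_iy^{(i)}+f_0(\oT_0(y,\dots,y^{(r-1)}))$ with constant matrices $R_i$ and continuous $f_0$. The operator $\oT_0$ satisfies (i) and (ii), and it is bounded in terms of a bound on $y$ alone. Taking $\oT(x)=(\oT_0(x),x_2,\dots,x_r)$ gives a system~\eqref{eq:sys} with $\theta=(r-1)/r$. Our class also contains, for instance, $\ddot y=a(t)|\dot y|^p+\Gamma u$ with $a\in L^\infty$, $0<p<2$ and $\Gamma\neq0$. That global output feedback needs some growth restriction is known from~\cite{MPD94}.
\end{remark}

\subsection{Control objective}
Using a bounded input and no derivatives, we want to keep the graph of the error $e=y-\yr$ in the funnel
\[
\cF_\varphi=\{(t,e)\in[t_0,\infty)\times\R^n \mid \varphi(t)\|e\|<1\}.
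\]
The funnel function is taken from
\[
\Phi_r=\big\{\varphi:[t_0,\infty)\to(0,\infty)\ \big|\ \psi:=\varphi^{-1/r}\in W^{1,\infty}([t_0,\infty),\R)\big\}.
\]
Every $\varphi\in\Phi_r$ has a positive infimum. The class $\cY_{r,\varphi}$ of reference signals consists of all sums $\yr=\ya+\yb$ such that $\yb$ is locally absolutely continuous and
\begin{equation}\label{eq:ref}
\ya\in W^{r,\infty}([t_0,\infty),\R^n),\qquad \psi^{-r}\yb\in L^\infty,\qquad \psi^{1-r}\dot y_{\mathrm b}\in L^\infty .
\end{equation}

This covers two situations. First, if $\varphi\in W^{1,\infty}$ and $\inf\varphi>0$, then $\varphi\in\Phi_r$ and $\cY_{r,\varphi}=W^{1,\infty}$ for every $r$. This is the setting of~\cite{SchaBerg26}. Second, $\varphi$ may be unbounded, and $\cY_{r,\varphi}$ still contains $W^{r,\infty}$. For example, $\exp(t)$ and $\exp(t^2)$ belong to every $\Phi_r$. Any continuous error bound $\varrho:[t_0,\infty)\to(0,\infty)$ can be imposed in this way, because
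\[
\psi(t)=\min\Big\{1,\ \inf_{s\ge t_0}\big(\varrho(s)^{1/r}+|t-s|\big)\Big\}
\]
is positive, bounded and Lipschitz, and satisfies $\psi^r\le\varrho$.

\section{Controller design}\label{sec:design}

Fix $n\in\N$. The control law is
\begin{equation}\label{eq:con}
\boxed{
\begin{aligned}
w(t)&=\varphi(t)\big(y(t)-\yr(t)\big),\\
\dot\xi(t)&=g\big(\xi(t),w(t),\varphi(t)\big),\qquad \xi|_{[0,t_0]}=\xi^0\in\R,\\
u(t)&=h\big(\xi(t),w(t)\big),
\end{aligned}}
\end{equation}
with smooth maps $g:\R\times\B\times(0,\infty)\to\R$ and $h:\R\times\B\to\R^n$. They are assembled from the controllers in the next lemma. Each of these takes over an integrator chain that is almost at rest and confines it for all time, with an overshoot proportional to the perturbations.

\begin{lem}\label{lem:cell}
For every $r\ge2$ there are constants $b,c,\gamma>0$ and smooth maps $G:\R\times\R^n\to\R$ and $H:\R\times\R^n\to\R^n$ with
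\begin{equation}\label{eq:support}
G(s,w)=1\ \text{ for } s\le0,\qquad H(s,w)=0\ \text{ for } s\notin(0,b),
\end{equation}
such that the following holds. Let $P\in\R^{n\times n}$ with $\|P-I\|\le\gamma$, and let $0\le\eta\le\gamma$. Let $(z,s):[0,\bar\tau]\to\R^{rn}\times\R$ be absolutely continuous with $\|z_1\|\le1$ on $[0,\bar\tau]$, $s(0)=0$, $\|(z_2,\dots,z_r)(0)\|\le\eta$, and
\[
s'=G(s,z_1),\qquad \|z'-Az-BPH(s,z_1)\|\le\eta\qquad\text{almost everywhere}.
\]
Then, for all $\tau\in[0,\bar\tau]$,
\begin{equation}\label{eq:cell}
s(\tau)<b,\qquad \|z_1(\tau)\|\le\max\big\{\|z_1(0)\|+c\eta,\ \tfrac12\big\}.
\end{equation}
\end{lem}

\begin{proof}
We consider systems of the form
\begin{equation}\label{eq:nominal}
z'=Az+BH(s,z_1),\qquad s'=G(s,z_1)
\end{equation}
and modify the pair $(G,H)$ several times. Steps 1 and 2 produce an asymptotically stable periodic orbit. Step 3 connects the state $z=0$ to this orbit, and Step 4 shows that the connection survives perturbations. Steps 5 and 6 add an initial phase that brings $z$ close to zero without overshoot.

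\medskip
\emph{Step 1:} We construct a family of systems~\eqref{eq:nominal} with a common periodic solution. Put $N=rn$, and let $\epsilon_1,\dots,\epsilon_N$ be the unit vectors of $\R^N$. Split $w\in\R^n$ as $w=(a,w_\perp)\in\R\times\R^{n-1}$, where $w_\perp$ is absent if $n=1$. Define $E\in\R^{n\times N}$ by
\[
Ez=(z_{2,1},z_{1,2},\dots,z_{1,n}),
\]
where $z_{i,k}$ is the $k$th entry of $z_i$.

The function $\tau\mapsto E\exp(A\tau)z$ vanishes on an open interval if and only if $z\in\R\epsilon_1$. Hence, as $p$ ranges over the smooth $\R^n$-valued functions with compact support in that interval, $\int p^\top E\exp(A\tau)\,d\tau$ ranges over all row vectors that annihilate $\epsilon_1$. Likewise $\int\exp(-A\tau)Bv\,d\tau$ ranges over $\R^N$, because $(A,B)$ is controllable.

Let $T_0=3N-2$, and divide $[0,T_0]$ into consecutive unit intervals, named in this order
\[
Z_1,\quad I_2,J_2,Z_2,\quad I_3,J_3,Z_3,\quad\dots,\quad I_N,J_N,Z_N .
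\]
Choose smooth $p,v:\R\to\R^n$ and $\beta:\R\to\R$, with compact supports in the interiors of $\bigcup I_j$, $\bigcup J_j$ and $\bigcup Z_j$ respectively, such that
\begin{equation}\label{eq:kernels}
\int_{I_j}p^\top E\exp(A\tau)\,d\tau=\epsilon_j^\top,\qquad
\int_{J_j}\exp(-A\tau)Bv\,d\tau=-\epsilon_j,\qquad
\int_{Z_j}\beta\,d\tau=1 .
\end{equation}
Write $p=(p_1,p_\perp)$, set $\pi(\tau)=-\int_0^\tau p_1$, and choose $R>\|\pi\|_\infty$.

In the $(s,a)$-plane, the arc $\tau\mapsto(\pi(\tau),\tau)$, $\tau\in[-1,T_0+1]$, crosses the rectangle $Q=[-2R,2R]\times[0,T_0]$ from one side to the opposite side. Join its ends by a path around $Q$. This gives a smooth, regular, simple closed curve $(s^*,a^*)$ of some period $T_1>T_0+2$, which extends the arc and lies outside $Q$ for $T_0<\tau<T_1$.

The functions $(s^*)'$ and $(a^*)^{(r)}$ vanish on $[-1,0]\cup[T_0,T_0+1]$, since $r\ge2$. As the curve is an embedded submanifold, there are smooth $G^\circ,H^\circ:\R^2\to\R$ that vanish near $Q$ and satisfy
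\[
G^\circ(s^*,a^*)=(s^*)',\qquad H^\circ(s^*,a^*)=(a^*)^{(r)}\qquad\text{on }[T_0,T_1].
\]
Let $\chi$ be smooth, equal to $1$ on $[-R,R]$ and supported in $(-2R,2R)$. For $\lambda>0$ define
\begin{align*}
G^0(s,w)&=G^\circ(s,a)+\chi(s)\big[\pi'(a)+p_\perp(a)^\top w_\perp-\lambda\beta(a)(s-\pi(a))\big],\\
H^0(s,w)&=(H^\circ(s,a),0)+\chi(s)\,(s-\pi(a))\,v(a).
\end{align*}
The terms containing $\chi$ vanish unless $(s,a)$ lies in a compact subset of the interior of $Q$. Put $w^*=(a^*,0)$ and $z^*=(w^*,\dots,(w^*)^{(r-1)})$. Substitution on $[0,T_0]$ and on $[T_0,T_1]$ shows that $(z^*,s^*)$ is a $T_1$-periodic solution of~\eqref{eq:nominal} with the maps $(G^0,H^0)$, for every $\lambda$. Denote its orbit by $\cO$.

\medskip
\emph{Step 2:} We show that $\cO$ is asymptotically stable for large $\lambda$. Let $(\tilde z,\tilde s)$ solve the variational equation along $(z^*,s^*)$. On $[0,T_0]$ write $\tilde z_1=(\tilde a,\tilde w_\perp)$ and $\rho=\tilde s-\pi'\tilde a$. There we have $a^*(\tau)=\tau$, $s^*=\pi$ and $w^*_\perp=0$, so
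\[
\tilde z'=A\tilde z+Bv\rho,\qquad
\tilde s'=\pi''\tilde a+p_\perp^\top\tilde w_\perp-\lambda\beta\rho .
\]
Since $\tilde a'=\tilde z_{2,1}$ and $\pi'=-p_1$, the variables $\nu=\exp(-A\tau)\tilde z\in\R^N$ and $\rho$ satisfy
\[
\nu'=\exp(-A\tau)Bv\rho,\qquad \rho'=p^\top E\exp(A\tau)\nu-\lambda\beta\rho .
\]
By~\eqref{eq:kernels}, the transition maps over $I_j$, $J_j$ and $Z_j$ send $(\nu,\rho)$ to
\[
(\nu,\ \rho+\epsilon_j^\top\nu),\qquad(\nu-\rho\epsilon_j,\ \rho),\qquad(\nu,\ \exp(-\lambda)\rho),
\]
respectively. In the limit $\lambda\to\infty$, the interval $Z_1$ sets $\rho$ to zero. Each triple $I_j,J_j,Z_j$ then deletes the $j$th entry of $\nu$ and sets $\rho$ to zero again. Thus the transition map over $[0,T_0]$ converges to $(\nu,\rho)\mapsto(\epsilon_1\epsilon_1^\top\nu,0)$, which has rank one.

On $[T_0,T_1]$ the variational equation does not depend on $\lambda$. So the monodromy matrix, which has size $N+1$, also converges to a matrix of rank one. By continuity of eigenvalues we can fix $\lambda$ such that $N$ of its eigenvalues, counted with multiplicity, have modulus less than one. The Andronov--Witt theorem~\cite[Ch.~IX, Sec.~11]{Hartman} states that a nonconstant periodic orbit of a $\cC^1$ vector field on $\R^{N+1}$ with $N$ such multipliers is asymptotically stable. This proves the claim.

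\medskip
\emph{Step 3:} We modify $(G^0,H^0)$ below the orbit so that a solution runs from $z=0$ to $\cO$. The basin of $\cO$ is a neighbourhood of $\cO$. Hence there is a solution $(\hat z,\hat s)$ on $[0,\infty)$ that converges to $\cO$ and has $\hat s(0)<\min s^*$. By Sard's theorem, $\hat s$ has a regular value $s_1\in(\hat s(0),\min s^*)$. Let $\tau_1$ be the last time at which $\hat s=s_1$. Then $\hat s>s_1$ on $(\tau_1,\infty)$, and $\hat s'>0$ on some interval $[\tau_0,\tau_1]$ with $0<\tau_0<\tau_1$.

Choose smooth functions $\bar w,\bar s$ on $\R$ that agree with $\hat z_1,\hat s$ on $[\tau_0,\infty)$ and satisfy
\[
\bar s'>0\ \text{ on }(-\infty,\tau_1],\qquad \bar s'=1\ \text{ and }\ \bar w=0\ \text{ on }(-\infty,\tau_0-1].
\]
After translating $\tau$ and the coordinate $s$, we may assume that $\tau_0=2$ and $\bar s(\tau)=\tau$ for $\tau\le1$. Let $\iota$ be the inverse of $\bar s|_{(-\infty,\tau_1]}$. Let $\chi_1$ be smooth, equal to $1$ on $(-\infty,\bar s(\tau_0)]$ and equal to $0$ near $[s_1,\infty)$. Define
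\begin{align*}
G^1(s,w)&=\chi_1(s)\,\bar s'(\iota(s))+(1-\chi_1(s))\,G^0(s,w),\\
H^1(s,w)&=\chi_1(s)\,\bar w^{(r)}(\iota(s))+(1-\chi_1(s))\,H^0(s,w),
\end{align*}
where the first summands are zero for $s\ge s_1$.

The function $(\bar w,\dots,\bar w^{(r-1)},\bar s)$ solves~\eqref{eq:nominal} with the maps $(G^1,H^1)$. Indeed, $\chi_1(\bar s)=1$ before $\tau_0$ and $\chi_1(\bar s)=0$ after $\tau_1$, while in between the two interpolated expressions agree along this function. The vector field is unchanged near $\cO$. Hence $\cO$ is still asymptotically stable, and its basin contains the point $(z,s)=(0,1)$. Moreover,
\begin{equation}\label{eq:start}
G^1(s,w)=1,\qquad H^1(s,w)=0\qquad\text{for }s\le1 .
\end{equation}

For $\varepsilon>0$, replacing $G^1(s,w)$ and $H^1(s,w)$ by $G^1(s,w/\varepsilon)$ and $\varepsilon H^1(s,w/\varepsilon)$ multiplies the $z$-component of all solutions by $\varepsilon$. We may therefore assume that, for some $b>2$, the orbit $\cO$ and the forward orbit of $(0,1)$ lie in the open set
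\[
\Omega=\{(z,s)\mid \|z_1\|<\tfrac12,\ s<b-1\}.
\]
Finally, we multiply $H^1$ by a smooth function of $s$ that equals $1$ for $s\le b-1$ and $0$ for $s\ge b$. This preserves all the properties above.

\medskip
\emph{Step 4:} Let $F$ be the vector field of~\eqref{eq:nominal} with the maps $(G^1,H^1)$. We show that there is $\delta\in(0,1)$ such that every absolutely continuous curve $X$ that starts within distance $\delta$ of $(0,1)$ and satisfies $\|X'-F(X)\|\le\delta$ almost everywhere remains in $\Omega$.

This is the usual total stability argument. Choose $\varepsilon>0$ such that the solutions starting in the closed $\varepsilon$-neighbourhood $\mathcal N$ of $\cO$ stay in $\Omega$ and converge to $\cO$. The compact set $\mathcal K=\mathcal N\cup\{(0,1)\}$ lies in the basin, so it is attracted uniformly. Thus, at some time $T_2>0$, all solutions from $\mathcal K$ are within $\varepsilon/2$ of $\cO$. Up to that time they fill a compact subset of $\Omega$. By Gronwall's inequality, for small $\delta$, every curve with $\|X'-F(X)\|\le\delta$ that starts within $\delta$ of $\mathcal K$ stays in $\Omega$ for a time $T_2$ and is then in $\mathcal N\subseteq\mathcal K$, as far as it is defined. Iteration proves the claim.

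\medskip
\emph{Step 5:} We construct the initial phase. Choose a smooth $\alpha:\R\to(0,1]$ with $\alpha=1$ on $(-\infty,0]$, $\alpha<1$ on $(0,\infty)$, $\alpha=\delta/2$ on $[1,\infty)$, and $\alpha(\tau)=1-\exp(-1/\tau)$ for small $\tau>0$. Then $k=-\alpha^{(r)}/\alpha$ vanishes outside $(0,1)$ and is positive for small $\tau>0$. The maps of the lemma are
\[
G=G^1,\qquad H(s,w)=H^1(s,w)-k(s)w,
\]
and they satisfy~\eqref{eq:support}.

Let $Y_P$ be the matrix solution of $Y^{(r)}=-kPY$ with $Y(0)=I$ and $Y^{(j)}(0)=0$ for $1\le j<r$. Note that $Y_I=\alpha I$. We claim that
\begin{equation}\label{eq:noover}
\|Y_P(\tau)\|\le1\qquad\text{for all }\tau\in[0,1]\text{ and all $P$ sufficiently close to $I$}.
\end{equation}
Put $\mu(\tau)=\int_0^\tau\frac{(\tau-\varsigma)^{r-1}}{(r-1)!}k(\varsigma)\,d\varsigma$. Taylor's formula gives
\[
Y_P(\tau)=(1-\mu(\tau))I-\int_0^\tau\frac{(\tau-\varsigma)^{r-1}}{(r-1)!}\,k(\varsigma)\,\big(PY_P(\varsigma)-I\big)\,d\varsigma .
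\]
By continuity, there is $\tau_*\in(0,1)$ such that $k\ge0$, $\mu\le1$ and $\|PY_P-I\|\le1$ on $[0,\tau_*]$, for all $P$ near $I$. On this interval we obtain $\|Y_P\|\le1-\mu+\mu=1$. On $[\tau_*,1]$ we have $\max\|Y_I\|<1$, so~\eqref{eq:noover} follows from continuous dependence on $P$.

\medskip
\emph{Step 6:} We choose $c$ and $\gamma$ and prove~\eqref{eq:cell}. Let $(z,s)$ be as in the lemma, with $\gamma\le1$. For $\tau\le1$, equation~\eqref{eq:start} gives $s(\tau)=\tau$ and $H(s,z_1)=-k(\tau)z_1$. By Gronwall's inequality there is $c$, depending only on $k$ and $r$, such that
\[
\big\|z(\tau)-\big(Y_P(\tau)z_1(0),\dots,Y_P^{(r-1)}(\tau)z_1(0)\big)\big\|\le c\eta\qquad\text{for }0\le\tau\le\min\{1,\bar\tau\}.
\]
For small $\gamma$, this and~\eqref{eq:noover} prove~\eqref{eq:cell} up to time $1$.

Now let $\bar\tau>1$. For $P=I$, the comparison vector at $\tau=1$ is $(\frac\delta2z_1(0),0,\dots,0)$. Hence $\|z(1)\|\le\delta$ if $\gamma$ is small enough, uniformly in $\|z_1(0)\|\le1$. For $\tau\ge1$ we have $s\ge1$ by~\eqref{eq:start}, so $H(s,z_1)=H^1(s,z_1)$. Then $X=(z,s)$ satisfies
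\[
\|X'-F(X)\|\le\gamma\Big(1+\sup_{\R\times\B}\|H^1\|\Big)\le\delta,
\]
after a last reduction of $\gamma$. By Step 4, $X$ remains in $\Omega$ on $[1,\bar\tau]$, which gives~\eqref{eq:cell}.
\end{proof}

We now define $g$ and $h$. For each $r\ge2$, fix $G_r,H_r,b_r,c_r,\gamma_r$ as in Lemma~\ref{lem:cell}. Let $(r_m,K_m)_{m\in\N}$ enumerate the countable set $\{2,3,\dots\}\times\mathbb Q^{n\times n}$. Starting from $\sigma_1=M_1=1$, put
\begin{equation}\label{eq:gains}
\begin{aligned}
\kappa_m&=\big(m\,\sigma_m\,2^{4m+4}M_m\big)^m,\qquad \sigma_{m+1}=\sigma_m+b_{r_m}+3,\\
M_{m+1}&=M_m+\kappa_m^{r_m}\|K_m\|\sup_{\R\times\B}\|H_{r_m}\| .
\end{aligned}
\end{equation}
Closeness to the funnel boundary is measured by $\ell(w)=-\log_2(1-\|w\|^2)$. The $m$th \emph{cell} $W_m$ and its neighbourhood $W_m^+$ are
\begin{align*}
W_m&=\{(\xi,w)\in\R\times\B\mid 0\le\xi-\sigma_m\le b_{r_m},\ \ell(w)\le4m+3\},\\
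W_m^+&=\{(\xi,w)\in\R\times\B\mid -1<\xi-\sigma_m<b_{r_m}+1,\ \ell(w)<4m+4\}.
\end{align*}
The sets $W_m^+$ are pairwise disjoint. Choose smooth functions $\chi_m:\R\times\B\to[0,1]$ that equal $1$ on $W_m$ and $0$ outside $W_m^+$. Choose also a smooth nondecreasing $\Lambda:\R\to[1,\infty)$ with $\Lambda(\sigma_{m-1})\ge\kappa_m$ for all $m\ge2$. Then set
\begin{equation}\label{eq:gh}
\begin{aligned}
g(\xi,w,\phi)&=\sum_{m\in\N}\chi_m(\xi,w)\,\kappa_m\phi^{1/r_m}G_{r_m}(\xi-\sigma_m,w)
+\Big(1-\sum_{m\in\N}\chi_m(\xi,w)\Big)\frac{\phi\,\Lambda(\xi)}{1-\|w\|^2},\\
h(\xi,w)&=\sum_{m\in\N}\kappa_m^{r_m}K_mH_{r_m}(\xi-\sigma_m,w).
\end{aligned}
\end{equation}
The sums are locally finite, so $g$ and $h$ are smooth. Their construction uses no data other than $n$.

The cell that contains $(\xi,w)$ selects a guess $r_m$ for $r$, a guess $K_m$ for $\Gamma^{-1}$, and a speed $\kappa_m$. The position of $\xi$ within the cell is the state of the controller from Lemma~\ref{lem:cell}. If the error comes too close to the funnel boundary, the last term of $g$ drives $\xi$ towards the next cell.

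By a \emph{solution} of~\eqref{eq:sys},~\eqref{eq:con} we mean a function $(x,\xi):[0,\omega)\to\R^{rn}\times\R$, with $\omega\in(t_0,\infty]$ and $x=(y,\dots,y^{(r-1)})$, that meets the initial conditions and has the following properties on $[t_0,\omega)$: it is locally absolutely continuous, $w$ takes values in $\B$, and the differential equations hold almost everywhere. A solution is \emph{maximal} if it is not the restriction of a solution on a longer interval.

\begin{thm}\label{thm:main}
Let $n\in\N$, and let $g,h$ be given by~\eqref{eq:gh}. Consider a system~\eqref{eq:sys} of any order $r\ge2$ with invertible $\Gamma$ and properties {\rm(i)--(iv)}. Let $\varphi\in\Phi_r$, $\yr\in\cY_{r,\varphi}$ and $\xi^0\in\R$, and assume that
\[
\varphi(t_0)\|y^0(t_0)-\yr(t_0)\|<1 .
\]
Then the closed-loop system~\eqref{eq:sys},~\eqref{eq:con} has a maximal solution, and each maximal solution $(x,\xi):[0,\omega)\to\R^{rn}\times\R$ satisfies the following.
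\begin{enumerate}[\rm(a)]
\item It exists for all time, that is, $\omega=\infty$.
\item The error stays uniformly inside the funnel: $\sup_{t\ge t_0}\varphi(t)\|e(t)\|<1$.
\item The signals $u$, $\xi$ and $y,\dots,y^{(r-1)}$ are bounded.
\item If $\yr\in W^{r,\infty}$, then $\varphi^{1-j/r}e^{(j)}$ is bounded for $0\le j\le r-1$. If in addition $\varphi(t)\to\infty$, then $e,\dots,e^{(r-1)}$ tend to zero.
\end{enumerate}
\end{thm}

\begin{proof}
After obtaining a maximal solution, we bound the output derivatives in terms of the past input and deduce an estimate for $\ell(w)$. We then suppose that $\xi$ is unbounded. In that case the solution enters every late cell with $r_m=r$ with a margin in $\ell(w)$, and on the time scale of that cell the system is almost at rest. If $K_m$ is close to $\Gamma^{-1}$, Lemma~\ref{lem:cell} prevents it from leaving, a contradiction. All assertions then follow from the boundedness of $\xi$.

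Throughout, $C$ denotes positive constants that may depend on the data and the solution, but not on $t$ or on the cell index $m$. We use two consequences of~\eqref{eq:support}, \eqref{eq:gains} and~\eqref{eq:gh}:
\begin{align}
1+\|h(\xi,w)\|&\le M_m&&\text{if }\xi\le\sigma_m,\label{eq:hbound}\\
g(\xi,w,\phi)&>0&&\text{if $\xi\le\sigma_1$, or if $\xi=\sigma_m$ for some $m$}.\label{eq:oneway}
\end{align}

\medskip
\emph{Step 1:} We show that a maximal solution exists. We use the standard existence theorem of funnel control, see~\cite{IRS02} and~\cite[Thm.~B.1]{IlchRyan09}, in the form also applied in~\cite{SchaBerg26}. Let $\cE\subseteq[t_0,\infty)\times\R^k$ be relatively open, let $F:\cE\times\R^q\to\R^k$ be continuous, and let $\oT$ satisfy (i)--(iii). Then $\dot X(t)=F(t,X(t),\oT(X)(t))$, with a continuous initial function such that $(t_0,X(t_0))\in\cE$, has a solution, and each solution extends to a maximal one. If a maximal solution has $\omega<\infty$, then its graph over $[t_0,\omega)$ lies in no compact subset of $\cE$.

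The closed loop has this form, with $X=(x,\xi)$ and
\[
\cE=\{(t,x,\xi)\in[t_0,\infty)\times\R^{rn}\times\R\mid\varphi(t)\|x_1-\yr(t)\|<1\}.
\]
Fix a maximal solution. The function $\xi$ is $\cC^1$ on $[t_0,\omega)$. By~\eqref{eq:oneway}, it satisfies $\xi\ge\min\{\xi^0,\sigma_1\}$, and it never falls below a value $\sigma_m$ that it has reached.

\medskip
\emph{Step 2:} Let $\psi=\varphi^{-1/r}$, write $\yr=\ya+\yb$ as in~\eqref{eq:ref}, and put
\[
\tilde y=y-\ya,\qquad d=\tilde y^{(r)}-\Gamma u,\qquad U(t)=1+\sup_{[t_0,t]}\|u\| .
\]
We show that on $[t_0,\omega)$
\begin{equation}\label{eq:apriori}
\|\tilde y^{(j)}\|\le C\psi^{r-j}U^{j/r}\quad(1\le j\le r-1),\qquad \|d\|\le CU^\theta\quad\text{almost everywhere}.
\end{equation}
This step uses only that $u$ is locally bounded and $\varphi\|e\|<1$.

Extend $\tilde y$ from $[t_0,\omega)$ to $[t_0-\|\psi\|_\infty,\omega)$ by its Taylor polynomial of degree $r-1$ at $t_0$, and extend $\psi$ by the constant $\psi(t_0)$. Since $\tilde y=e+\yb$ on $[t_0,\omega)$, we have $\|\tilde y\|\le C\psi^r$ on the whole extended interval. By (iii) and the continuity of $f$, the nondecreasing function $D(t)=1+\esssup_{[t_0,t]}\|\tilde y^{(r)}\|$, with $D(t_0)=1$, is finite for $t<\omega$.

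Taylor's formula and the equivalence of norms on polynomials of degree less than $r$ give the interpolation inequality of Landau--Kolmogorov type
\[
\|\tilde y^{(j)}(t)\|\le C\Big(l^{-j}\sup_{[t-l,t]}\|\tilde y\|+l^{r-j}\esssup_{[t-l,t]}\|\tilde y^{(r)}\|\Big),
\]
with $C$ independent of $l$. Take $l=\psi(t)D(t)^{-1/r}\le\psi(t)$. On $[t-l,t]$ we then have $\psi\le(1+\|\dot\psi\|_\infty)\psi(t)$, and therefore
\[
\|\tilde y^{(j)}(t)\|\le C\psi(t)^{r-j}D(t)^{j/r}.
\]
In particular, $\max_{[0,t]}\|y^{(j)}\|\le CD(t)^{j/r}$. The output $y$ is bounded on $[0,\omega)$, so (i) and (iv) yield $\|d\|\le CD^\theta$ almost everywhere. Hence $D\le C(D^\theta+U)$. As $\theta<1$ and $U\ge1$, Young's inequality gives $D\le CU$, and~\eqref{eq:apriori} follows.

\medskip
\emph{Step 3:} We estimate $L(t)=\ell(w(t))$. Differentiating $w=\psi^{-r}(\tilde y-\yb)$ gives
\begin{equation}\label{eq:wdot}
\psi\dot w=\psi^{1-r}\dot{\tilde y}-\psi^{1-r}\dot y_{\mathrm b}-r\dot\psi\,w .
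\end{equation}
Thus $\psi\|\dot w\|\le CU$ by~\eqref{eq:ref} and~\eqref{eq:apriori}. Since $2^L=(1-\|w\|^2)^{-1}$, we obtain
\begin{equation}\label{eq:Ldot}
\dot L\le C\,U\varphi^{1/r}2^{L}\qquad\text{almost everywhere}.
\end{equation}

We will combine this with the following observation. Let $[t_-,t_+]\subseteq[t_0,\omega)$ and $\varepsilon,l>0$, and suppose that $\dot L\le\varepsilon\dot\xi$ at almost all times in $[t_-,t_+]$ at which $L>l$. Then
\begin{equation}\label{eq:compare}
L(t_+)\le\max\{L(t_-),l\}+\varepsilon\Big(\max_{[t_-,t_+]}\xi-\min_{[t_-,t_+]}\xi\Big).
\end{equation}
To see this, integrate from the last time in $[t_-,t_+]$ at which $L\le l$, or from $t_-$ if there is no such time. We also note that $\varphi\ge c_\varphi\varphi^{1/r}$, where $c_\varphi=\min\{1,\inf\varphi\}>0$.

\medskip
\emph{Step 4:} In this step and the next we suppose that $\xi$ is unbounded. For large $m$, let $t_m\in(t_0,\omega)$ be the first time at which $\xi=\sigma_m$. We show that
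\begin{equation}\label{eq:entry}
L(t_m)\le4m+2\qquad\text{for all large $m$ with $r_m=r$}.
\end{equation}
On $[t_{m-1},t_m]$ we have $\sigma_{m-1}\le\xi\le\sigma_m$. Hence $\Lambda(\xi)\ge\kappa_m$ there, and $U\le M_m$ by~\eqref{eq:hbound}. Consider the following two cases at a time in this interval.
\begin{itemize}
\item If $L>4m+4$, then all cutoff functions vanish, so $\dot\xi\ge\varphi\kappa_m2^L$.
\item If $r_m=r$ and $4m<L\le4m+4$, then only $\chi_m$ can be nonzero, and $G_r(\xi-\sigma_m,w)=1$. So $\dot\xi\ge\min\{\kappa_m\varphi^{1/r},\varphi\kappa_m2^L\}\ge c_\varphi\kappa_m2^{-4m-4}\varphi^{1/r}2^L$.
\end{itemize}
In both cases~\eqref{eq:gains} gives $\dot\xi\ge c_\varphi m\sigma_mM_m\varphi^{1/r}2^L$. For large $m$, it follows from~\eqref{eq:Ldot} that $\dot L\le\dot\xi/\sigma_m$ at almost all such times. By~\eqref{eq:compare},
\begin{align}
L(t_m)&\le\max\{L(t_{m-1}),4m+4\}+1&&\text{for all large }m,\label{eq:rec1}\\
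L(t_m)&\le\max\{L(t_{m-1}),4m\}+1&&\text{for all large $m$ with }r_m=r.\label{eq:rec2}
\end{align}
By~\eqref{eq:rec1}, the numbers $a_m=L(t_m)-4m-4$ satisfy $a_m\le\max\{a_{m-1}-3,1\}$. Hence $a_m\le1$ for all large $m$, which means that $L(t_{m-1})\le4m+1$ for all large $m$. Inserting this into~\eqref{eq:rec2} proves~\eqref{eq:entry}.

\medskip
\emph{Step 5:} We derive a contradiction, which shows that $\xi$ is bounded. Since $\Gamma$ is invertible, there are infinitely many $m$ with $r_m=r$ and $\|\Gamma K_m-I\|\le\gamma_r$. Consider such an $m$, large enough that~\eqref{eq:entry} holds and $m(1-\theta)\ge1$, and write $\kappa=\kappa_m$. Let $\bar t$ be the first time after $t_m$ at which
\begin{equation}\label{eq:exit}
\xi(\bar t)=\sigma_m+b_r\qquad\text{or}\qquad L(\bar t)=4m+3 .
\end{equation}
This time exists, and $\bar t<t_{m+1}$. On $[t_m,\bar t]$ we have $(\xi,w)\in W_m$, so that
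\[
\dot\xi=\kappa\psi^{-1}G_r(\xi-\sigma_m,w),\qquad u=\kappa^rK_mH_r(\xi-\sigma_m,w).
\]
Furthermore $U(t_m)\le M_m$ and $U(\bar t)\le M_{m+1}\le C\kappa^r$, because $M_m\le\kappa$ and $\|K_m\|\le(1+\gamma_r)\|\Gamma^{-1}\|$.

On $[t_m,\bar t]$ introduce the time $\tau=\kappa\int_{t_m}^t\psi^{-1}$ and the variables
\[
s=\xi-\sigma_m,\qquad z_1=w,\qquad z_{j+1}=\kappa^{-j}\psi^{j-r}\tilde y^{(j)}\quad(1\le j\le r-1).
\]
Using~\eqref{eq:wdot} and $\tilde y^{(r)}=d+\Gamma u$, we find
\[
s'=G_r(s,z_1),\qquad z'=Az+B\,\Gamma K_m H_r(s,z_1)+\Delta,
\]
where
\[
\Delta=\kappa^{-r}Bd-\kappa^{-1}\dot\psi\,\big(rz_1,(r-1)z_2,\dots,z_r\big)-\kappa^{-1}\big(\psi^{1-r}\dot y_{\mathrm b},0,\dots,0\big).
\]
By~\eqref{eq:apriori}, we have $\|z\|\le C$ and $\|d\|\le C\kappa^{r\theta}$ on this interval. Together with~\eqref{eq:ref} and~\eqref{eq:gains}, this gives
\[
\|\Delta\|\le C\big(\kappa^{-r(1-\theta)}+\kappa^{-1}\big)\le C\kappa^{-1/m}\le C\,2^{-4m}/m .
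\]
At $t=t_m$, that is, at $\tau=0$, the same estimate~\eqref{eq:apriori} yields
\[
\|z_{j+1}(0)\|\le C(M_m/\kappa)^j\le C\,2^{-4m}/m\qquad(1\le j\le r-1).
\]

For large $m$, Lemma~\ref{lem:cell} therefore applies with $P=\Gamma K_m$ and $\eta=C\,2^{-4m}/m$. It gives $\xi(\bar t)<\sigma_m+b_r$. It also gives $\|w(\bar t)\|\le\frac12$ or $\|w(\bar t)\|\le\|w(t_m)\|+c_r\eta$. In the first case $L(\bar t)<1$. In the second case, \eqref{eq:entry} and $\|w\|<1$ imply
\[
1-\|w(\bar t)\|^2\ge1-\|w(t_m)\|^2-2c_r\eta\ge2^{-4m}\Big(\frac14-\frac Cm\Big)>2^{-4m-3}
\]
for large $m$, so $L(\bar t)<4m+3$. Both alternatives in~\eqref{eq:exit} are thus excluded, which is the desired contradiction.

\medskip
\emph{Step 6:} We prove (a)--(d). By Step 5, there is $m$ with $\xi\le\sigma_m$ on $[t_0,\omega)$. Then $U\le M_m$, so $u$ is bounded, and $x$ is bounded by~\eqref{eq:apriori}.

Whenever $L>4m+4$, all cutoff functions vanish and $\dot\xi\ge c_\varphi\varphi^{1/r}2^L$. By~\eqref{eq:Ldot}, we have $\dot L\le CM_m\dot\xi$ at almost all such times. Since $\xi$ is bounded, \eqref{eq:compare} with $t_-=t_0$ shows that $L$ is bounded. Hence $\sup_{[t_0,\omega)}\|w\|<1$.

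If $\omega$ were finite, the graph of the solution would lie in a compact subset of $\cE$, contrary to Step 1. This proves (a), (b) and (c). Assertion (d) follows from (b) and from~\eqref{eq:apriori} with $\ya=\yr$ and $\yb=0$.
\end{proof}

\begin{remark}
By Remark~\ref{rem:class}, Theorem~\ref{thm:main} covers all systems, funnels and reference signals of~\cite[Thm.~2]{SchaBerg26}, and (a)--(c) contain the conclusions obtained there. The order drops from $(r-1)n$ to one, which is a strict reduction unless $r=2$ and $n=1$. For $r=3$ and $n=2$, the dimensions of the example in~\cite{SchaBerg26}, the pre-compensator cascade has twelve scalar states, the input filter has four, and~\eqref{eq:con} has one.
\end{remark}

\begin{remark}
It is essential that the overshoot in~\eqref{eq:cell} does not depend on $\|P-I\|$. The margin available in the $m$th cell is of size $2^{-4m}$, and the guesses $K_m$ need not approach $\Gamma^{-1}$ at a comparable rate. Estimate~\eqref{eq:noover} is what allows a fixed tolerance $\gamma_r$.
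\end{remark}

\begin{remark}
The minimal order has a price. The maps $g,h$ are far more complicated than the formulas of~\cite{SchaBerg26}, and the gains $\kappa_m$ grow very fast. The state $\xi$ never returns to an earlier cell, the input may oscillate persistently, and we give no useful estimate of its amplitude. If $\varphi$ is unbounded, boundedness of $\dot\xi$ is not asserted. We therefore do not propose~\eqref{eq:con} as a practical replacement for the input filter.
\end{remark}

\section{Examples}\label{sec:examples}

We examine two linear systems with $t_0=0$ and $\yr=0$. Both belong to the class of~\cite{SchaBerg26}. The first shows that the remaining state cannot be removed, even if the feedback is time-varying and designed for this one system. The argument is Liouville's volume formula, a familiar obstruction in Brockett's stabilization problem~\cite{Brockett99}.

\begin{prop}\label{prop:static}
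Let $r\ge2$, $n\in\N$ and $\varphi\in\Phi_r$. Let $k:\cF_\varphi\to\R^n$ be measurable in $t$ and, on each compact subset of $\cF_\varphi$, bounded and uniformly Lipschitz in $e$. Consider
\[
y^{(r)}=y^{(r-1)}+u,\qquad u(t)=k(t,y(t)).
\]
Then the initial states $x(0)\in\R^{rn}$ for which the solution is global, $u$ is bounded and $\sup_{t\ge0}\varphi(t)\|y(t)\|<1$ form a Lebesgue null set.
\end{prop}

\begin{proof}
For such an initial state, $x$ is bounded by Step 2 of the proof of Theorem~\ref{thm:main}. So it belongs, for some $R\in\N$, to the set $S_R$ of initial states whose solution is global and satisfies $\|x\|\le R$ and $\varphi\|y\|\le1-1/R$. This set is compact, by continuous dependence on the initial state.

Fix $t>0$, and mollify $k$ in its second argument near the compact set $\{(s,y)\mid 0\le s\le t,\ \varphi(s)\|y\|\le1-1/R\}$. By Gronwall's inequality, for a sufficiently fine mollification the resulting flow from time $0$ to time $t$ is defined near $S_R$ and maps $S_R$ into the ball of radius $R+1$. Since $r\ge2$, the feedback does not depend on $x_r$, so the vector field has divergence $n$. By Liouville's formula, the image of $S_R$ has volume $\exp(nt)\operatorname{vol}(S_R)$. This is at most the volume of the ball, for every $t$. Hence $\operatorname{vol}(S_R)=0$.
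\end{proof}

The second example explains why a periodic orbit appears in Lemma~\ref{lem:cell}. It is an elementary observation in the spirit of the necessary conditions of~\cite{BHM86}.

\begin{prop}\label{prop:equil}
Let $n=1$ and $1\le k\le r-2$. Connect the system $(\frac{d}{dt}-1)^ry=u$ to a controller $\dot\xi=g_0(\xi,y)$, $u=h_0(\xi,y)$ with $\xi\in\R^k$ and $\cC^1$ maps $g_0,h_0$. Then every equilibrium of the closed loop is unstable.
\end{prop}

\begin{proof}
The linearization at an equilibrium has the characteristic polynomial $p(s)=(s-1)^rp_1(s)-p_2(s)$, where $p_1$ is monic of degree $k$ and $\deg p_2\le k$. Since $k+1\le r-1$, we have $p^{(k+1)}(1)=0$. By repeated use of the Gauss--Lucas theorem, $1$ lies in the convex hull of the roots of $p$. So some root has real part at least $1$.
\end{proof}

\section{Conclusion}\label{sec:concl}

For systems~\eqref{eq:sys} with constant invertible input gain and properties (i)--(iv), the least order of a derivative-free funnel controller with locally Lipschitz maps is one, whatever the relative degree $r\ge2$ and the number of outputs. The controller that attains this order also handles funnels that shrink to zero, provided the reference satisfies~\eqref{eq:ref}.

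Measurement noise and state-dependent input gains are not treated here. It also remains open whether order one can be achieved with moderate gains, and how the smallest attainable input amplitude depends on the order of the controller.

\end{document}
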